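\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newcommand{\dm}{\delta_m}
\newcommand{\dw}{\delta_m^W}
\newcommand{\F}{\mathcal{F}}
\newcommand{\done}{\hfill$\diamond$}

\begin{document}

\title{A Short Proof that Masking Distance\\ Is a Directed Semimetric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Masking Distance Is a Directed Semimetric}
\institute{}
\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Castro, D'Argenio, Demasi and Putruele that the masking distance between finite labelled transition systems is a directed semimetric. This distance is defined by a quantitative game. Call a fault visible if its source and target are not bisimilar when faults are disabled. We show that, if the fault-free part of the implementation is bisimilar to the nominal model, the game has value $1/(1+c)$, where $c$ is the least number of faults on a path of the implementation that contains a visible one. The triangle inequality then follows by copying one path from one system to another, and it holds with a maximum in place of the sum. The proof also covers the weak distance, provided that fault transitions, including those of the intermediate system, are not padded with silent steps. An example shows that the inequality can fail without this proviso.
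\end{abstract}

\section{Introduction}\label{sec:intro}

A fault-tolerant system masks a fault when its users cannot tell that the fault has occurred. Replicated memories, majority voters and retransmission protocols are all designed to do this, but each of them copes with only a limited number of faults. Such systems are also often built in stages, each stage taking new faults into account. It is therefore useful to have a measure of fault-tolerance for which the comparisons between consecutive stages give a bound for the final design.

Castro, D'Argenio, Demasi and Putruele~\cite{CDDP19} introduced such a measure. Their \emph{masking distance} $\dm(A,A')$ is the value of a game played on a nominal model $A$ and an implementation $A'$, both finite transition systems. A weak variant $\dw$ abstracts from silent steps. Their main theorem says that both are directed semimetrics: they are reflexive, and they satisfy the triangle inequality for systems with nested sets of faults~\cite[Theorem~11]{CDDP19}. The proof has three parts. Determinacy is obtained from a theorem of Martin~\cite{Martin98}. The value is then expressed through a doubly indexed family of attractors in the game graph. Finally, the attractors of three games are compared by a nested induction.

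In this paper we replace these steps by one observation. The player who defends the implementation must keep the two current states bisimilar, or she loses without any further fault. It does not matter how she does so, because the nominal model stands still during a fault. Thus, whether a fault destroys bisimilarity depends only on its own source and target. The game is then a shortest path problem in the implementation alone (Theorem~\ref{thm:value}), which gives determinacy and the value together. Copying a single path yields
\[
\dm(A,A'')\le\max\{\dm(A,A'),\dm(A',A'')\}
\]
under the hypotheses of~\cite{CDDP19}, and this implies the triangle inequality (Theorem~\ref{thm:main}). The same holds for $\dw$, with fault transitions left unpadded in all three comparisons. The argument uses only the definition of bisimilarity and no result of~\cite{CDDP19}.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:dist} recalls the distance and states the results. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:concl} concludes. The proofs are given in full in Appendix~\ref{app:proofs}.

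\section{Preliminaries}\label{sec:prelim}

A \emph{transition system} $A=\langle S,\Sigma,E,s_0\rangle$ has a finite set of states $S$, a finite alphabet $\Sigma$, transitions $E\subseteq S\times\Sigma\times S$, written $s\xrightarrow{e}t$, and an initial state $s_0$. As in~\cite{CDDP19}, each state has an outgoing transition. The initial states of $A'$ and $A''$ are $s_0'$ and $s_0''$. A \emph{path} is a finite sequence of consecutive transitions that starts at the initial state.

We use bisimilarity~\cite{Milner89} restricted to a set $\Sigma$ of labels, on the disjoint union of the systems under discussion. Let $\sim^0_\Sigma$ relate all states. Let $s\sim^{k+1}_\Sigma s'$ hold if each transition of either state with a label in $\Sigma$ is matched by an equally labelled transition of the other, with targets related by $\sim^k_\Sigma$. By induction on $k$, these relations are equivalences, they decrease with $k$, and they decrease when $\Sigma$ grows. By finiteness the sequence becomes constant, and we call its limit $\sim_\Sigma$. Hence:
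\begin{enumerate}[(B1)]
\item $\sim_\Sigma$ is an equivalence. If $s\sim_\Sigma s'$ and $s\xrightarrow{e}t$ with $e\in\Sigma$, then $s'\xrightarrow{e}t'$ for some $t'\sim_\Sigma t$.
\item If $\Sigma\subseteq\Sigma'$ and $s\sim_{\Sigma'}s'$, then $s\sim_\Sigma s'$.
\end{enumerate}

In a game with a payoff, one player maximizes and the other minimizes, using strategies that may depend on the history. The game is \emph{determined} if the $\sup\inf$ and the $\inf\sup$ of the payoff over their strategies agree, and this number is its \emph{value}. Since $\sup\inf\le\inf\sup$, the game is determined with value $x$ whenever the maximizer can guarantee at least $x$ and the minimizer at most $x$.

\section{Masking Distance}\label{sec:dist}

Let $A$ be a nominal model over $\Sigma$, and let $A'$ be an implementation over $\Sigma\cup\F$, where $\F\cap\Sigma=\emptyset$. A transition whose label is not in $\Sigma$ is a \emph{$\Sigma$-fault}, or just a \emph{fault} when $\Sigma$ is clear.

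\subsection{Masking Simulation Game}

We describe the game of~\cite[Definitions~3--5]{CDDP19} round by round.

\begin{definition}\label{def:game}
The \emph{masking game} of $A$ and $A'$ is played by a \emph{refuter} and a \emph{verifier}, starting at position $(s_0,s_0')$. At position $(s,s')$, the refuter moves one of the two states along a transition.
\begin{itemize}
\item If its label is in $\Sigma$, the verifier must move the other state along a transition with the same label. If there is none, she \emph{loses} and the play ends.
\item If it is a fault $s'\xrightarrow{F}t'$, the next position is $(s,t')$.
\end{itemize}
The payoff is $1/(1+n)$ if the verifier loses after $n$ faults have been played, and $0$ if she never loses. The refuter maximizes it. The \emph{strong masking distance} $\dm(A,A')$ is the value of this game.
\end{definition}

In the notation of~\cite{CDDP19}, losing is reaching $s_{err}$, and standing still is taking the self-loop labelled $M$. Theorem~\ref{thm:value} will show that the value exists.

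For the weak distance, $\Sigma$ contains a silent label $\tau$. The \emph{saturation} $\overline{X}$ of a system $X$ replaces $\xrightarrow{\tau}$ by $(\xrightarrow{\tau})^*$, pads $\xrightarrow{e}$ to $(\xrightarrow{\tau})^*\circ\xrightarrow{e}\circ(\xrightarrow{\tau})^*$ for $e\in\Sigma\setminus\{\tau\}$, and leaves the faults unchanged. The weak game is the game above on the saturated systems, so the \emph{weak masking distance} is
\begin{equation}\label{eq:weak}
\dw(A,A')=\dm(\overline{A},\overline{A'}).
\end{equation}

Without faults, Definition~\ref{def:game} is the usual bisimulation game~\cite{Stirling99}. We need the following standard fact about it.

\begin{lemma}\label{lem:bisim}
From a position $(s,s')$ with $s\not\sim_\Sigma s'$, the refuter can make the verifier lose without playing a fault.
\end{lemma}

\subsection{Quantitative Masking via Paths}

\begin{definition}\label{def:visible}
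A $\Sigma$-fault $u\xrightarrow{F}v$ is \emph{visible} if $u\not\sim_\Sigma v$. We write $c_\Sigma(A')$ for the least number of $\Sigma$-faults, counted with repetition, on a path of $A'$ that contains a visible $\Sigma$-fault. If there is no such path, $c_\Sigma(A')=\infty$.
\end{definition}

Intuitively, a visible fault changes what the system can do next, while an invisible one only uses up redundancy. Note that $c_\Sigma(A')$ depends on the nominal model only through its alphabet. We put $1/\infty=0$.

\begin{theorem}\label{thm:value}
The masking game of $A$ and $A'$ is determined, and
\[
\dm(A,A')=
\begin{cases}
1/(1+c_\Sigma(A')) & \text{if } s_0\sim_\Sigma s_0',\\
1 & \text{otherwise.}
\end{cases}
\]
\end{theorem}

As an example, take the memory cell of~\cite{CDDP19}. The nominal model stores one bit, which can be written and read. The implementation stores $2k+1$ copies, initially all equal to the nominal bit. A write sets every copy, a read returns the majority, and a fault flips one copy. Two states of the implementation are bisimilar exactly when they have the same majority, so the visible faults are those that change it. Hence $c_\Sigma(A')=k+1$ and the distance is $1/(k+2)$. For $3$, $5$, $7$ and $9$ bits, these are the values computed in~\cite[Table~1]{CDDP19}.

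The formula also recovers two other properties from~\cite{CDDP19}, and it gives an algorithm that does not build the game graph. These are not needed for the main theorem. A \emph{masking simulation} is a set of positions that contains $(s_0,s_0')$ and within which the verifier can answer every move of the refuter.

\begin{corollary}\label{cor:props}
For $A$ and $A'$ as above:
\begin{enumerate}[(i)]
\item $\dm(A,A')=0$ iff there is a masking simulation;
\item both players have memoryless optimal strategies;
\item over a fixed alphabet, $\dm(A,A')$ is computable in time $O(m\log n)$, where $A$ and $A'$ together have $n$ states and $m$ transitions.
\end{enumerate}
\end{corollary}

\subsection{The Triangle Inequality}

Now let $A$, $A'$ and $A''$ have alphabets $\Sigma$, $\Sigma'=\Sigma\cup\F'$ and $\Sigma\cup\F''$, where $\F'\subseteq\F''$ and $\F''\cap\Sigma=\emptyset$. In the game of $A'$ and $A''$ the nominal alphabet is $\Sigma'$. So, as in the proof of~\cite[Theorem~11]{CDDP19}, the labels in $\F'$ must be matched there, and the faults are those in $\F''\setminus\F'$. For the weak distance, each system has a single saturation, in which no label of $\F''$ is padded, and~\eqref{eq:weak} is used for all three pairs.

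\begin{theorem}\label{thm:main}
Let $A$, $A'$ and $A''$ be as above, and let $\delta$ be $\dm$ or $\dw$. Then $\delta(A,A)=0$ and
\[
\delta(A,A'')\;\le\;\max\{\delta(A,A'),\delta(A',A'')\}\;\le\;\delta(A,A')+\delta(A',A'').
\]
\end{theorem}

Thus both distances are directed semimetrics. Moreover, distances do not accumulate over the stages of a design: the largest one bounds the distance of the final system.

\begin{remark}
The use of a single saturation of $A'$ is implicit in~\cite{CDDP19}, where the weak case is obtained by repeating the strong argument. One might instead pad the labels of $\F'$ in the game of $A'$ and $A''$, since they are nominal there. Under that reading even the inequality with the sum is false. Let $A$ have initial state $p$ and transitions
\[
p\xrightarrow{b}p,\qquad p\xrightarrow{\tau}q,\qquad q\xrightarrow{a}q.
\]
Let $\F'=\F''=\{f\}$. Obtain $A'$ by adding $q\xrightarrow{f}q$, and $A''$ by adding $p\xrightarrow{f}q$ as well. The loop is invisible. The second fault is visible, also after saturation, because only $p$ can perform $b$. By Theorem~\ref{thm:value}, $\dw(A,A')=0$ and $\dw(A,A'')=1/2$. But padding $f$ would make the saturations of $A'$ and $A''$ identical, and their distance would be $0$.
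\end{remark}

\section{Related Work}\label{sec:related}

The closest work is~\cite{CDDP19}, to which the distance and the semimetric theorem are due. That paper also notes that the distance is $1$ exactly when the fault-free behaviours are not bisimilar, which is the second case of Theorem~\ref{thm:value}. The distance is implemented in the tool \textsf{MaskD}~\cite{MaskD22}. In a probabilistic extension~\cite{CDDP23}, the same authors observe that the existence of a masking simulation reduces to bisimilarity once fault self-loops are added to both systems. That reduction concerns distance $0$. We are not aware of another published proof of the semimetric theorem, or of an earlier statement of the path formula or of the inequality with the maximum.

The usual way to prove a triangle inequality for a game distance is to compose two strategies of the verifier, as for the simulation distances of \v{C}ern\'y, Henzinger and Radhakrishna~\cite{CHR12}. Fahrenberg, Thrane and Larsen~\cite[Proposition~4]{FTL11} give a general version for simulation games, which assumes determinacy and uses a strategy that stores a path of the intermediate system. Adapting this method to masking games would mean relaying moves in both directions between two simulated plays, and proving determinacy separately. Here the two strategies that prove determinacy also remove the game, and what remains is a statement about one finite path.

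The notion of a visible fault has a precedent in information flow security, whose analogy with fault-tolerance was pointed out by Weber~\cite{Weber89}. If faults are read as high-level actions, then $c_\Sigma(A')=\infty$ is the property SBNDC of Focardi and Gorrieri~\cite{FG95}, with strong bisimilarity in place of weak. Bossi, Focardi, Piazza and Rossi~\cite{BFPR04} characterize properties of this kind both by bisimulation-like relations and by conditions on individual transitions. Theorem~\ref{thm:value} can be seen as a quantitative counterpart of such characterizations.

\section{Conclusions and Future Work}\label{sec:concl}

On finite systems, the masking distance is given by a bisimilarity check and a shortest path in the implementation. Determinacy, reflexivity and a strengthened triangle inequality all follow from this description. The argument relies on the nominal model standing still during a fault, and on fault-free behaviour being compared by an equivalence. We leave open whether distances for failsafe or nonmasking fault-tolerance admit a similar description.

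\appendix

\section{Proofs of Properties}\label{app:proofs}

\noindent\textbf{Proof of Lemma~\ref{lem:bisim}.}
Let $k\ge1$ be least with $s\not\sim^k_\Sigma s'$. Then one of the two states has a transition with a label in $\Sigma$ all of whose answers, if any, lead outside $\sim^{k-1}_\Sigma$. The refuter plays it and repeats. The index $k$ decreases with every answer and stays positive, so the verifier eventually has no answer.
\done

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:value}.}
Call a position $(s,s')$ \emph{good} if $s\sim_\Sigma s'$. If the initial position is not good, Lemma~\ref{lem:bisim} gives the refuter the largest possible payoff, $1$. Suppose that it is good, and let $c=c_\Sigma(A')$.

\smallskip
\emph{The verifier can guarantee at most $1/(1+c)$.}
She answers by moving to a good position whenever she can, and arbitrarily otherwise. By (B1), at a good position every move with a label in $\Sigma$ has such an answer, and an invisible fault keeps the position good. So she can lose only after a visible fault. The transitions taken in $A'$, by either player, form a path whose faults are exactly those played. If she loses, this path contains a visible fault, and hence at least $c$ faults. In particular, she never loses if $c=\infty$.

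\smallskip
\emph{The refuter can guarantee at least $1/(1+c)$.}
This is trivial if $c=\infty$. Otherwise she takes a path of $A'$ with $c$ faults, among them a visible one $u\xrightarrow{F}v$, and plays its transitions in order. She can do so because the answers move only the state of $A$. As soon as the position is not good, she switches to Lemma~\ref{lem:bisim}. Unless the verifier loses earlier, this switch does occur: the visible fault leads from some $(s,u)$ to $(s,v)$, and these are not both good, since $u\not\sim_\Sigma v$. So the verifier loses after at most $c$ faults.
\done

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
By~\eqref{eq:weak}, the weak case is the strong case for $\overline{A}$, $\overline{A'}$ and $\overline{A''}$, so let $\delta=\dm$. Since $s_0\sim_\Sigma s_0$ and $A$ has no faults, Theorem~\ref{thm:value} gives $\dm(A,A)=0$.

For the inequality we may assume that $\dm(A,A')$ and $\dm(A',A'')$ are both less than $1$. Then $s_0\sim_\Sigma s_0'\sim_{\Sigma'}s_0''$ by Theorem~\ref{thm:value}, and so $s_0\sim_\Sigma s_0''$ by (B2). By Theorem~\ref{thm:value} again, it suffices to show that
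\[
\min\{c_\Sigma(A'),\,c_{\Sigma'}(A'')\}\;\le\;c_\Sigma(A'').
\]
We may assume that $c=c_\Sigma(A'')$ is finite. Let $\rho$ be a path of $A''$ with $c$ $\Sigma$-faults, among them $u\xrightarrow{F}v$ with $u\not\sim_\Sigma v$.

If $\rho$ contains a visible $\Sigma'$-fault, then $c_{\Sigma'}(A'')\le c$, because every $\Sigma'$-fault is a $\Sigma$-fault.

Otherwise, each $\Sigma'$-fault of $\rho$ stays within a class of $\sim_{\Sigma'}$. Copy $\rho$ into $A'$, starting from $s_0'$ and keeping the two current states related by $\sim_{\Sigma'}$: match each step labelled in $\Sigma'$ using (B1), and skip the other steps. The copy has at most $c$ $\Sigma$-faults. Let $u'$ and $v'$ be its states just before and after $u\xrightarrow{F}v$ is processed. By (B2),
\[
u'\sim_\Sigma u\not\sim_\Sigma v\sim_\Sigma v',
\]
so $u'\not\sim_\Sigma v'$. Hence this step was not skipped, and its copy $u'\xrightarrow{F}v'$ is a visible $\Sigma$-fault. Thus $c_\Sigma(A')\le c$.
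\done

\bigskip
\noindent\textbf{Proof of Corollary~\ref{cor:props}.}
(i) A masking simulation lets the verifier play forever, so the distance is $0$. Conversely, if the distance is $0$, then $s_0\sim_\Sigma s_0'$ and no reachable fault is visible. By (B1), the good positions $(s,s')$ with $s'$ reachable then form a masking simulation.

(ii) The verifier's strategy in the proof of Theorem~\ref{thm:value} is memoryless. So is the strategy of Lemma~\ref{lem:bisim}, which the refuter uses at positions that are not good. At a good position $(s,u)$, she considers the transition sequences from $u$ that end with a visible fault. She picks one for which the pair (number of faults, length) is lexicographically least and plays its first transition; if there is none, she plays arbitrarily. Suppose that the initial position is good and $c_\Sigma(A')$ is finite, the other cases being immediate. While the position stays good, the least pair decreases in each round, and its first component decreases with each fault. So the play ends or leaves the good positions after at most $c_\Sigma(A')$ faults.

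(iii) Bisimilarity on a labelled transition system with $n$ states and at most $m$ transitions, where $m\ge n$, can be computed in time $O(m\log n)$~\cite{Valmari09}. Apply this to the union of $A$ and $A'$ with the faults deleted. This decides $s_0\sim_\Sigma s_0'$ and identifies the visible faults. A breadth-first search in $A'$, with weight $1$ on faults and $0$ elsewhere, finds in linear time the least number $d(u)$ of faults on a path to each state $u$. Then $c_\Sigma(A')$ is the minimum of $d(u)+1$ over the sources $u$ of visible faults.
\done

\end{document}
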